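# Identifying Shape Parts from Silhouettes in Nondegenerate Gibbs Random Fields of Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider translation invariant Gibbs random fields of second order on $\mathbb Z^2$, with finite range, finite potentials, one background label and several part labels. Only the silhouette is observed. Within the class of models whose interaction matrices are invertible, we determine all neighbourhood structures for which the parts are always identifiable. Unless the structure is collinear or generates a square or triangular lattice, the law of the silhouette determines the number of parts, the structure and the potentials, up to renaming the parts pixel by pixel. This fails in each of the three exceptional cases. On the square and triangular lattices, two such models are indistinguishable exactly if they are related by quantum permutations.

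## 1 Introduction

#### Motivation and goals

Flach and Schlesinger [11] model composite shapes by Gibbs random fields (GRFs) of second order. The labels are the parts of a shape and the background, and the neighbourhood structure is much richer than a simple lattice. Their models are trained on images in which different parts look different. They close with two questions. Can the decomposition into parts be learned when the training images do not show it? And can the interaction structure be learned in a well founded way?

Both questions depend on a more basic one. If all parts have the same appearance, an image reveals at most the silhouette, i.e. the set of pixels which are not background. Learning is then possible only if the law of this binary field determines the model.

Our aim is to decide when it does. We want a criterion which can be checked for a given model and which allows symmetries between parts, since such symmetries are common in shapes. It turns out that the rich neighbourhood structures of [11] are exactly what is needed.

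#### Related work

The closest results fall into two groups.

*Identifiability of hidden models.* For functions of Markov chains the problem goes back to Blackwell and Koopmans [4] and was solved by Ito, Amari and Kobayashi [12]. The hidden chain is in general determined only up to a linear change of basis. Allman, Matias and Rhodes [1] prove generic identifiability for many latent models by means of three conditionally independent views.

On lattices, Molnár et al. [16] show that normal tensor networks which generate the same state are related by linear gauge transformations. For unrestricted tensors, equality of the states is undecidable [17]. The theorem of [16] does not settle our question. Normality fails for the natural tensor of a model with a symmetry between parts, and a linear gauge need not map parts to parts.

*Partition functions as invariants.* Lovász [13, 14] showed that a twin-free weighted graph is determined by its partition functions on all graphs; see also [6]. Mančinska and Roberson [15] showed that planar graphs determine an unweighted graph exactly up to quantum isomorphism [2]. Cai and Young [7] extended this to real weights. These theorems need arbitrary graphs, or arbitrary planar graphs, as probes. Silhouettes provide only induced subgraphs of one fixed, unknown lattice graph of bounded degree. In the 8-neighbourhood, for example, two paths cannot even cross without interacting.

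We use three ideas from the literature. Observed labels screen off hidden ones, as in [8]. Interpolation over path lengths and parallel edges is a standard tool in counting complexity [10]. That a crossing turns quantum permutations into ordinary ones is a basic principle in the theory of quantum groups [3].

#### Contributions

For models with invertible interaction matrices we prove the following.

- If the structure is neither collinear nor a square or triangular lattice, then every such model is identifiable among all such models, up to a pixelwise renaming (Theorem 1). Neither the number of parts nor the range has to be known. No mixing or uniqueness of the Gibbs measure is assumed.
- On square and triangular lattices, the silhouettes determine the model exactly up to a quantum renaming (Theorem 2).
- Identifiability fails for every exceptional structure, so the classification of structures is complete (Theorem 3).
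- In the identifiable case, parts, structure and potentials can be estimated consistently from one growing silhouette (Theorem 4). We claim no rate and no computational efficiency.

The main new step shows that thin shapes can simulate every planar graph, and indeed every graph if the structure is not exceptional. The proofs of Theorems 1 and 4 are self-contained. Theorems 2 and 3 also use published results, which are stated where they are needed.

Section 2 introduces the model and states the theorems. Section 3 shows what thin shapes measure, and Section 4 proves the theorems. Two geometric lemmas are proved in the appendix.

## 2 The shape model

#### Probability distribution

A labelling is a map $y\colon\mathbb Z^2\to\{0\}\cup Q$, where $0$ is the background and $Q=\{1,\dots,q\}$ is the set of parts. A model has real unary potentials $u_0(k)$ and real pair potentials $u_c(k,l)=u_{-c}(l,k)$ for $c\ne0$. The latter vanish for all but finitely many $c$. A Gibbs measure of the model is a distribution of $y$ whose conditional probabilities on finite sets are given by the formal weight
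$$\exp\Big[\sum_t u_0(y_t)+\sum_{\{s,t\}}u_{t-s}(y_s,y_t)\Big].$$

We replace $u_c(k,l)$ by $u_c(k,l)-u_c(k,0)-u_c(0,l)+u_c(0,0)$, compensate in $u_0$, and subtract a constant from $u_0$. This does not change the Gibbs measures, and afterwards all potentials involving the background vanish. A model $M$ is thus given by
$$w(k)=e^{u_0(k)},\qquad W_c(k,l)=e^{u_c(k,l)},\qquad k,l\in Q .$$
We write $D=\operatorname{diag}(w)$, and $J$ for the all-ones matrix. The *structure* of $M$ is $A=\{c\neq0: W_c\ne J\}$. We put
$$A^*=\{c\in A:\det W_c\ne0\},\qquad P=\operatorname{conv}(A\cup\{0\}),$$
and call the vertices of $P$ *corners*. Primes refer to a second model $M'$.

A model is *nondegenerate* if $A^*=A$. It is *regular* if $P$ is two-dimensional and all corners lie in $A^*$. A nondegenerate model is therefore regular unless $A$ is *collinear*, i.e. contained in a line. A set of vectors is *planar* if it equals
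$$\{\pm a,\pm b\}\quad\text{or}\quad\{\pm a,\pm b,\pm(a+b)\}$$
for linearly independent $a,b$. The 4-neighbourhood is planar. The 8-neighbourhood and all larger structures are not.

#### Silhouettes

The silhouette of $y$ is $x_t=\mathbb 1\{y_t\ne0\}$. Two models are *indistinguishable* if some Gibbs measure of the first and some Gibbs measure of the second give the same law of $x$. For finite $S\subset\mathbb Z^2$ let
$$Z(S)=\sum_{y\colon S\to Q}\ \prod_{t\in S}w(y_t)\prod_{\{s,t\}\subset S}W_{t-s}(y_s,y_t).\tag{1}$$

**Lemma 1.** *$M$ and $M'$ are indistinguishable if and only if $Z(S)=Z'(S)$ for all finite $S$.*

*Proof.* Let $\Lambda$ be a finite set containing $S$ and $S+A$. Edges to background pixels have weight one, so every Gibbs measure satisfies
$$\Pr\big(x_\Lambda=\mathbb 1_S\mid y_{\Lambda^c}\big)=Z(S)\,\Pr\big(x_\Lambda=0\mid y_{\Lambda^c}\big).\tag{2}$$
Taking expectations shows that the law of $x$ determines $Z(S)$.

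Conversely, in a box surrounded by background, the silhouette $S$ has probability proportional to $Z(S)$. If $Z=Z'$, let the box grow along a subsequence on which both label distributions converge. The limits are Gibbs measures with the same law of $x$. ∎

*Remark 1.* Suppose that we observe conditionally independent colours, with one known distribution for the background and a different known distribution for all parts. Some bounded function of the colour at $t$ then has conditional mean $x_t$. So the law of the image determines all moments of $x$, and Theorems 1–3 apply to such images too.

#### The identification task

We call $M'$ a *renaming* of $M$ if there are bijections $\sigma_t\colon Q\to Q'$, $t\in\mathbb Z^2$, such that
$$w'(\sigma_tk)=w(k),\qquad W'_{t-s}(\sigma_sk,\sigma_tl)=W_{t-s}(k,l)\quad(s\ne t).\tag{3}$$
Renamings are indistinguishable and have the same $q$ and $A$. A model has finitely many renamings, because $M'$ is determined by $\sigma_0$ and the $\sigma_c$, $c\in A$. The dependence on $t$ cannot be avoided. For instance, exchanging two symmetric parts on every second pixel of a chessboard turns attraction into repulsion.

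**Theorem 1.** *Let $M$ be regular, let $A^*$ not be planar, and let $M'$ be indistinguishable from $M$.*

*(a) If $M'$ is regular, with any number of parts and any structure, then $M'$ is a renaming of $M$.*

*(b) If $M'$ is any model with $A'\subset P$, then $q'\ge q$. If moreover $q'=q$, then $M'$ is a renaming of $M$.*

For the full neighbourhood $\{c:|c_1|,|c_2|\le R\}$ used in [11], the hypothesis holds as soon as the three matrices $W_{(R,R)}$, $W_{(R,-R)}$ and $W_{(1,0)}$ are invertible.

A *quantum permutation* is a square matrix of self-adjoint projections in a non-zero unital $C^*$-algebra whose rows and columns sum to one. We call $M'$ a *quantum renaming* of $M$ if $q'=q$ and there are quantum permutations $U_t$, $t\in\mathbb Z^2$, over one algebra such that
$$U_tD=D'U_t,\qquad U_sW_{t-s}=W'_{t-s}U_t\quad(s\neq t).\tag{4}$$
Over the algebra $\mathbb C$ this is (3).

**Theorem 2.** *Let $M$ and $M'$ be regular and let $A$ be planar. Then they are indistinguishable if and only if $M'$ is a quantum renaming of $M$.*

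**Theorem 3.** *Fix a finite, non-empty, symmetric set $A\subset\mathbb Z^2\setminus\{0\}$ and consider the nondegenerate models with structure $A$.*

*(a) If $A$ is neither collinear nor planar, then indistinguishable models are renamings of each other. For rational $w$ and $W_c$, indistinguishability is decidable.*

*(b) If $A$ is collinear or planar, then there are indistinguishable models, with arbitrarily small potentials, which are not renamings of each other. If $A$ is planar, indistinguishability of rational models is undecidable.*

**Theorem 4.** *There are estimators $\hat M_n$, depending only on the silhouette in $[-n,n]^2$, with the following property. Let $M$ be regular, let $A^*$ not be planar, and let $y$ follow any Gibbs measure of $M$. Then, almost surely, $\hat M_n$ has the correct $q$ and $A$ for all large $n$, and its distance to the set of renamings of $M$ tends to zero.*

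*Remark 2.* Some rank condition is necessary. If $W_c(k,l)=1+\xi_k\xi_l$ for all $c\in A$, with $|\xi_k|<1$, then $Z$ depends only on the moments $\sum_kw(k)\xi_k^j$, $0\le j\le|A|$. For $q>|A|+1$ this gives a continuum of indistinguishable models.

*Remark 3.* The ambiguity in Theorem 2 requires ties between parts. If the numbers $w(k)$ are pairwise different, the first equation in (4) forces all $U_t$ to be one ordinary permutation matrix.

## 3 Measuring a model by thin shapes

Let $M$ be regular. We join small clusters of pixels by long straight lines. The weight (1) of the resulting shape satisfies a linear recurrence in the length of the lines. We run this recurrence backwards to length zero, where the clusters are glued together in a way that no actual shape allows.

#### Pieces and networks

Two pixels are *close* if their difference lies in $P$. Only close pixels interact.

A *piece* is a finite set $C\subset\mathbb Z^2$ with *ports* $(t_i,d_i)$, $i=1,\dots,r$, where $t_i\in C$ and the directions $d_i$ are distinct corners. The *ray points* $t_i+jd_i$, $j\ge1$, must be distinct and lie outside $C$. Among all other ray points and points of $C$, each ray point must be close only to its two neighbours $t_i+(j\pm1)d_i$. The *tensor* of the piece is the function of $(k_1,\dots,k_r)\in Q^r$ obtained by restricting the sum (1) for $C$ to labellings with $y_{t_i}=k_i$.

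Choose corners $a,b$ which maximise $|\det(a,b)|$, as in Auerbach's lemma. Cramer's rule gives
$$P\subset\{\alpha a+\beta b:\ |\alpha|,|\beta|\le1\}.\tag{5}$$
The corner $a$ is the midpoint of $a+b$ and $a-b$, so these do not both lie in $P$. Replacing $b$ by $-b$ if necessary, we assume $a-b\notin P$.

**Lemma 2.** *The following are pieces, and so are their translates.*

1. *End: $C=\{0\}$, with one port in any corner direction.*
2. *Bend: $C=\{0\}$, with directions $-d$ and $d'$, where $d,d'$ are equal or adjacent corners.*
3. *Fork: $C=\{0\}$, with directions $a,-a,b$ if $a+b\notin P$, and $a,b,-a-b$ otherwise.*
4. *Link: $C=\{0,c\}$ for any $c\neq0$, with ports $(0,-d)$ and $(c,d)$. Here $d$ is a corner which maximises on $P$ some linear form $\nu$ with $\nu(c)>0$.*
5. *Crossing: $C=\{0,a,z-b,z,z+b\}$, where $z=\alpha a+\beta b\in\mathbb Z^2$, $0<\alpha<1$ and $0\le\beta<1$. The ports are $(0,-a)$, $(z-b,-b)$, $(a,a)$, $(z+b,b)$. The roles of $a$ and $b$ may be exchanged.*

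A *network* is a finite plane multigraph whose nodes are pieces. The edges at a node are attached to its ports, one to each, in the cyclic order of the port directions. Every edge must join two ports *at the same pixel*. The pixels of a piece are unrelated to the place where its node is drawn. An *open* network is drawn in a disc and may have *legs*, which lead from a port to the boundary.

The *value* of a network is obtained as follows. Give every edge and leg a label. Multiply the tensors of all nodes and a factor $1/w(k)$ for every inner edge with label $k$. Then sum over the labels of the inner edges. Subdividing an edge by a bend does not change the value.

#### The shapes of a network

A *layout* of a closed network is a straight-line plane drawing with nodes at points $g(v)\in\mathbb Z^2$, subject to one condition. If an edge leads from the port $(t,d)$ of $v$ to $v'$, then $g(v')=g(v)+\ell d$ for an integer $\ell\geq 1$, and the edge arrives at the port $(t,-d)$.

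For $N\ge1$, let $S_N$ consist of the sets $C_v+Ng(v)$ for all nodes and the *wires*
$$\{t+Ng(v)+jd:\ 0<j<N\ell\}$$
for all edges.

**Lemma 3.** *Every closed network has a layout after subdividing edges by bends. Up to scaling, it can be obtained from any drawing with rational nodes whose edges leave along the port directions. One keeps the nodes and short initial segments, and changes each edge within an arbitrarily small neighbourhood.*

*For large $N$, the listed points of $S_N$ are distinct. Two of them are close only if they lie in the same set $C_v+Ng(v)$ or are consecutive on a wire, its two end pixels included.*

Lemmas 2 and 3 are proved in Appendix A.

Call a sequence *reversible* if it has the form $\zeta(N)=\lambda(T^N)$, $N\in\mathbb Z$, with an invertible matrix $T$ and a linear form $\lambda$. Direct sums and tensor products show that linear combinations and products of reversible sequences are reversible. By the Cayley–Hamilton theorem, $T^{-1}$ is a polynomial in $T$. Hence *a reversible sequence which vanishes for all large $N$ vanishes at $N=0$.*

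**Lemma 4.** *For every layout there is a reversible sequence $\zeta$ such that $\zeta(N)=Z(S_N)$ for large $N$, and $\zeta(0)$ is the value of the network.*

*Proof.* Summing (1) over the labels on a wire gives the matrix $(W_dD)^{N\ell}D^{-1}$ between its end pixels. By Lemma 3, $Z(S_N)$ is the contraction of the node tensors with these matrices. It is therefore a linear function of $T^N$, where $T$ is the tensor product of the matrices $(W_dD)^\ell$ over all edges. Regularity makes $T$ invertible. For $N=0$ every edge carries $D^{-1}$. ∎

#### Recovering the range

To compare two models by the same networks, we need them to have the same polygon.

**Lemma 5.** *If $M$ is regular and $Z=Z'$, then $P\subset P'$. If both models are regular, then $P=P'$.*

*Proof.* Suppose $P\not\subset P'$. Then there is a rational linear form $\nu$ with $\max_P\nu=1$ and $\nu<1$ on $P'$. Let $d$ be a corner with $\nu(d)=1$.

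Take two links $\{0,d\}$ with ports $(0,-d)$ and $(d,d)$. Join their ports at $0$ by one edge and their ports at $d$ by another. Place both nodes on the line $\nu=0$, the first edge in the half-plane $\nu\le0$ and the second in $\nu\ge0$. Then $S_N$ is the union of a path $S_N^-$ in $\nu\le0$ and a path $S_N^+$ in $\nu\ge1$.

The two paths do not interact in $M'$. Since $Z=Z'$, we get $Z(S_N)=Z(S_N^-)Z(S_N^+)$. Each path arises from a network of two joined ends, whose value is $\sum_kw(k)$. Passing to $N=0$ by Lemma 4 gives
$$\sum_{k,l}w(k)w(l)W_d(k,l)^2=\Big(\sum_kw(k)\Big)^2 .$$
Likewise, $Z(\{0,d\})=Z(\{0\})Z(\{d\})$ gives the same equation with $W_d(k,l)$ in place of its square. Together they yield
$$\sum_{k,l} w(k)w(l)\big(W_d(k,l)-1\big)^2=0 .$$
This contradicts $d\in A$. ∎

#### Planar diagrams

Now let $M$ and $M'$ be regular with $Z=Z'$. By Lemmas 4 and 5, every closed network has the same value in both models.

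Consider a tensor which is defined in both models and has legs at given pixels, in a given cyclic order. We call it *available* if it is a linear combination of values of open networks, with the same networks and coefficients in both models. An available tensor without legs is a number, and this number is the same for $M$ and $M'$.

**Lemma 6.** *Let $f$ be any real function on $(0,\infty)$.*

1. *The tensor $f(w(k_1))\,\mathbb 1\{k_1=\dots=k_r\}$, with all legs at one pixel, is available.*
2. *Available tensors may be multiplied and contracted along pairs of legs at the same pixel, provided that the contraction is drawn without crossings.*
3. *The tensor $f(W_c(k,l))$, with legs at $t$ and $t+c$, is available.*
4. *We have $q=q'$. For $c\in A^*$, the matrix $W'_c$ is invertible, and $W_c^{-1}$ is available with its row leg at $t+c$ and its column leg at $t$.*

*Proof.* 1. Use forks and bends to build a cycle with $r$ legs and $m\ge0$ non-crossing chords. It has $m$ more inner edges than nodes, so its value is $w(k_1)^{-m}\mathbb 1\{k_1=\dots=k_r\}$. On the finitely many values of $w$ and $w'$, the function $f$ agrees with a polynomial in $1/w$.

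2. Joining two legs inserts a factor $1/w$. Joining them through the two-leg tensor of item 1 with $f(w)=w^2$ gives the plain contraction.

3. The link has the tensor $w(k)W_c(k,l)w(l)$. By items 1 and 2 we can remove both weights. Placing $j\geq0$ parallel copies between two equality tensors gives $W_c(k,l)^j$. Now interpolate $f$ on the entries of $W_c$ and $W'_c$.

4. The numbers $\sum_k1=q$ and $\operatorname{tr}(W_cW_c^T)^j$, $j\ge1$, are available. So $W_cW_c^T$ and $W'_cW_c'^T$ have the same characteristic polynomial. If $W_c$ is invertible, then so is $W'_c$. By the Cayley–Hamilton theorem, one polynomial $h$ then satisfies $W_c^{-1}=W_c^T\,h(W_cW_c^T)$ in both models. ∎

A *diagram* is a finite graph with a pixel $p(v)$ for every vertex, such that adjacent vertices have different pixels, and with real functions $f_v$, $f_e$ on its vertices and edges. Its value is
$$\sum_{y\colon V\to Q}\ \prod_vf_v\big(w(y_v)\big)\prod_{e=vv'}f_e\big(W_{p(v')-p(v)}(y_v,y_{v'})\big).\tag{6}$$
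Degrees are unbounded, and many vertices may share a pixel. By Lemma 6, *every planar diagram has the same value in $M$ and $M'$.*

## 4 Identification of the parts

#### Structures which are not planar

We keep the assumptions that $M$ and $M'$ are regular and $Z=Z'$. The *swap* at the pixels $(s,t)$ is the tensor $\mathbb 1\{k_1=k_3\}\,\mathbb 1\{k_2=k_4\}$, with legs at $s,t,s,t$ in cyclic order.

**Lemma 7.** *If $A^*$ is not planar, then all swaps are available.*

*Proof.* Lemma 6 allows three operations on an available tensor.

- We may divide it by $w(k_i)$.
- We may divide it by the interaction between two cyclically adjacent legs at different pixels. For this, put a three-leg equality tensor on each of the two legs and join them by $f(W)=1/W$.
- We may apply $W_c$ or $W_c^{-1}$, $c\in A^*$, to a leg.

Start with a crossing piece. Let $k_1,\dots,k_4$ be the labels at $0$, $z-b$, $a$, $z+b$, and let $l$ be the label at $z$. The legs $2$ and $4$ do not interact directly, because $2b\notin P$. Divide by the four weights $w(k_i)$ and by the four interactions between adjacent legs. What remains is
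$$W_a(k_1,k_3)\sum_lW_b(k_2,l)\,w(l)\,W_z(k_1,l)\,W_{z-a}(k_3,l)\,W_b(l,k_4).$$
Apply $W_b^{-1}$ to the legs $2$ and $4$. This moves both to the pixel $z$ and gives
$$W_a(k_1,k_3)\,\mathbb 1\{k_2=k_4\}\,w(k_2)\,W_z(k_1,k_2)\,W_{z-a}(k_3,k_2).$$
The last three factors involve only one leg or two adjacent legs, so we can divide by them. Finally, apply $W_a^{-1}$ to leg $3$. The result is the swap at $(0,z)$.

Availability is translation invariant. Let $X$ be the set of differences $t-s$ for which the swap at $(s,t)$ is available, and let $L=\mathbb Za+\mathbb Zb$. We have shown that $X$ meets every coset of $L$ other than $L$ itself.

Applying $W_c$ to leg $2$ of a swap and $W_c^{-1}$ to leg $4$ moves both from $t$ to $t+c$. Hence $X+A^*\subset X$. Since $\pm a,\pm b\in A^*$, the set $X$ contains all vectors outside $L$.

By (5), $L\cap P\subset\{0,\pm a,\pm b,\pm(a+b)\}$. So $A^*\subset L$ would make $A^*$ planar, and there is some $c\in A^*\setminus L$. For $z\in L$ we then have $z-c\in X$, and hence $z\in X$. ∎

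*Proof of Theorem 1(a).* Draw an arbitrary diagram in the plane and replace each crossing of two lines by a swap. By Lemmas 6 and 7, *every* diagram has the same value in $M$ and $M'$.

Let $\Lambda\subset\mathbb Z^2$ be finite. Consider the diagram with vertices $(t,k)\in\Lambda\times Q$, where $(t,k)$ has the pixel $t$. Join $(s,k)$ and $(t,l)$ whenever $s\ne t$. Let the function at $(t,k)$ be the indicator of the number $w(k)$. Let the function on the edge be the indicator of the number $W_{t-s}(k,l)$.

All terms of (6) are $0$ or $1$, and in $M$ the labelling $(t,k)\mapsto k$ contributes $1$. So some labelling $(t,k)\mapsto\sigma_tk$ contributes $1$ in $M'$. This means that the maps $\sigma_t$ satisfy (3) on $\Lambda$. By compactness, there are maps $\sigma_t$ which satisfy (3) on all of $\mathbb Z^2$.

If $\sigma_tk=\sigma_t\tilde k$, then (3) shows that the rows $k$ and $\tilde k$ of $W_a$ coincide. As $W_a$ is invertible, $k=\tilde k$. Since $q=q'$, every $\sigma_t$ is a bijection. ∎

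#### Competitors which are not regular

*Proof of Theorem 1(b).* Let $d$ be a corner of $P$ and let $\rho$ be the rank of $W'_d$. We show that $\rho\ge q$.

Let $\mathcal U$ be the space of functions on $Q^r$ which are invariant under simultaneous permutations of the labels. Its dimension is the number of orbits, which is at least $q^r/q!$. It is spanned by products of indicators $\mathbb 1\{k_i=k_j\}$.

Apply Lemmas 6 and 7 to the pair $(M,M)$. They give finitely many open networks $G_i$, each with $r$ legs at the pixel $0$, whose values $F_i$ span a space containing $\mathcal U$. Gluing $G_i$ to $G_j$ gives a closed network with the value
$$H_{ij}=\sum_{k\in Q^r}\frac{F_i(k_1,\dots,k_r)\,F_j(k_r,\dots,k_1)}{w(k_1)\cdots w(k_r)} .$$
The space $\mathcal U$ is invariant under reversal of the arguments, and the weights are positive. Hence $\operatorname{rank}H\ge q^r/q!$.

Place $r$ straight bends, with directions $\pm d$, at fixed points of a rational line transversal to $d$. Lay out each $G_i$ on one side of this line and each $G_j$ on the other, with their legs ending at these bends. Use a common scale. The resulting shapes are disjoint unions
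$$S_N(i,j)=S_N^-(i)\cup S_N^+(j).$$
For large $N$, the only close pairs between the two sets are $r$ fixed pairs $(t,t+d)$.

Because $A'\subset P$, the matrix with entries $Z'(S_N(i,j))$ factors through $(W'_d)^{\otimes r}$. So its rank is at most $\rho^r$. It equals the matrix with entries $Z(S_N(i,j))$. By Lemma 4, the minors of this matrix agree for large $N$ with reversible sequences, whose values at $N=0$ are the minors of $H$. Therefore
$$q^r/q!\le\operatorname{rank}H\le\rho^r\qquad\text{for all }r .$$
This gives $q'\ge\rho\ge q$.

If $q'=q$, then $W'_d$ is invertible for every corner $d$, and $P'=P$ by Lemma 5. So $M'$ is regular, and part (a) applies. ∎

#### Planar and collinear structures

We use the following case of [7, Theorem 1]. Take two corresponding finite families of real unary functions and real symmetric binary functions on finite domains of the same size. An *instance* is a multigraph with unary functions attached to its vertices and binary functions attached to its edges. Its partition function sums their product over all assignments. The two families have equal partition functions on all planar instances if and only if one quantum permutation $U$ satisfies $U\varphi=\varphi'$ for all unary functions $\varphi$ and $UF=F'U$ for all binary functions $F$.

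*Proof of Theorem 2.* For finite $\Lambda$, define on the domain $\Lambda\times Q$ the functions
$$\chi_t(s,k)=\mathbb 1\{s=t\},\qquad\omega(t,k)=w(k),\qquad F\big((s,k),(t,l)\big)=W_{t-s}(k,l),$$
with $F=0$ for $s=t$.

A sum of projections vanishes only if each of them does. So the equations $U\chi_t=\chi_t$ say that $U$ is block diagonal, with quantum permutations $U_t$ as blocks. The entries of a row of $U$ are mutually orthogonal, so $U\omega=\omega'$ is then equivalent to $U_tD=D'U_t$. Thus the conditions of the cited theorem are exactly (4) on $\Lambda$.

Let $Z=Z'$. Then $q=q'$ by Lemma 6. Split the partition function of a planar instance according to the pixels assigned to its vertices. Every summand is zero in both models or is the value of a planar diagram. So the partition functions agree, and (4) has a solution on every finite $\Lambda$.

Take such solutions on growing boxes, extended by identity matrices, over algebras $\mathcal A_n$. They define a solution on $\mathbb Z^2$ over the algebra of bounded sequences in $\prod_n\mathcal A_n$ modulo sequences tending to zero.

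Conversely, let (4) hold. A quantum permutation is unitary and satisfies $UJ=J=JU$. Hence $W_c=J$ if and only if $W'_c=J$, so $A'=A$. The graph defined by $A$ on $\mathbb Z^2$ is a disjoint union of square or triangular lattices. Therefore $Z(S)$ is the partition function of a planar instance for $\Lambda=S$: attach $\chi_t$ and $\omega$ to the vertex $t$, and $F$ to every edge. The cited theorem gives $Z(S)=Z'(S)$. ∎

For Theorem 3, let $\hom(G,\Gamma)$ be the number of graph homomorphisms from $G$ to $\Gamma$. We need two known facts about finite simple graphs.

- There are non-isomorphic $\Gamma,\Gamma'$ with $\hom(G,\Gamma)=\hom(G,\Gamma')$ for all planar $G$. It is undecidable whether two given graphs have equal counts for all planar $G$ [2, 15].
- For every $m$, there are non-isomorphic $\Gamma,\Gamma'$ with equal counts for all $G$ of treewidth at most $m$ [5, 9].

*Proof of Theorem 3.* (a) The first claim is Theorem 1(a). For the second, note that in a solution of (3) the bijection $\sigma_t$ determines $\sigma_{t\pm a}$ and $\sigma_{t\pm b}$, because invertible matrices have distinct rows and columns. So there are at most $m=(q!)^{|\det(a,b)|}$ solutions. Translations permute them, so each solution has period $m!$ along both axes. A finite search decides whether one exists.

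(b) Let $\Gamma$ have $q\ge2$ vertices and adjacency matrix $B$, and let $\varepsilon>0$ be rational. Define $M(\Gamma)$ by $w\equiv1$ and
$$W_c=J+\varepsilon\,(qI+B)\qquad(c\in A).$$
This matrix is positive definite, so $M(\Gamma)$ is nondegenerate with structure $A$.

Expand the product in (1). The term $J$ deletes an edge, and the term $I$ contracts it. Hence $Z(S)$ is a linear combination of numbers $\hom(G,\Gamma)$, where $G$ runs over minors of the interaction graph on $S$. For given $A$ and $S$, the coefficients depend only on $q$ and $\varepsilon$.

These minors are planar if $A$ is planar. If $A$ is collinear, the interaction graph has bounded bandwidth, so its minors have bounded treewidth. In both cases the cited facts give non-isomorphic $\Gamma,\Gamma'$ with $Z=Z'$.

Suppose that $M(\Gamma')$ were a renaming of $M(\Gamma)$, and let $c\in A$. The entry $1+\varepsilon q$ occurs only on the diagonal of $W_c$, so $\sigma_c=\sigma_0$. By (3), $\sigma_0$ would then be an isomorphism from $\Gamma$ to $\Gamma'$, which is a contradiction.

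Finally, let $A$ be planar and let $G$ be a planar graph. Subdivide every edge of $G$. Give the old vertices the pixel $0$ and the new ones the pixel $c$. Put the indicator of $1+\varepsilon q$ on one half of each edge and the indicator of $1+\varepsilon$ on the other half. With $f_v\equiv1$, this planar diagram has the value $\hom(G,\Gamma)$. So $M(\Gamma)$ and $M(\Gamma')$ are indistinguishable exactly if all planar homomorphism counts agree, and this is undecidable. ∎

#### Learning from one silhouette

*Proof of Theorem 4.* We first estimate $Z$. For large $n$ let $m=\lfloor(\log n)^{1/3}\rfloor$. Consider the translates of $[-2m,2m]^2$ by $6m\mathbb Z^2$ which lie in $[-n,n]^2$. For $S\subset[-m,m]^2$, let $N_n(S)$ count the windows whose silhouette is exactly the corresponding translate of $S$. Put
$$\hat Z_n(S)=N_n(S)\big/\max\{1,N_n(\emptyset)\}.$$

Let $m$ exceed the range of $M$, and condition on the labels outside the windows. The windows are then independent. There are $n^{2-o(1)}$ of them, and each is empty with probability at least $e^{-O(m^2)}=n^{-o(1)}$. By (2), the conditional mean of $N_n(S)$ is $Z(S)$ times that of $N_n(\emptyset)$. Both $Z(S)$ and the number of sets $S$ are at most $n^{o(1)}$.

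By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all counts are eventually within $n^{1.1}$ of their conditional means. Hence, for all large $n$,
$$|\hat Z_n(S)-Z(S)|\le n^{-1/2}\qquad\text{for all }S\subset[-m,m]^2 .\tag{7}$$

Let $\Theta_j$ be the set of regular models such that

- $q\le j$ and $A\subset[-j,j]^2$;
- all $w(k)$ and $W_c(k,l)$ lie in $[1/j,j]$;
- $\max_{k,l}|W_c(k,l)-1|\ge1/j$ for $c\in A$, and $|\det W_d|\ge1/j$ for all corners $d$.

These sets increase and exhaust the regular models. Each is a finite union of compact sets on which $q$ and $A$ are constant.

Take the smallest $j$ for which some model in $\Theta_j$ satisfies (7) with its own function $Z$, and let $\hat M_n$ be any such model. If there is none, choose $\hat M_n$ arbitrarily.

The true model lies in some $\Theta_{j_0}$ and eventually satisfies (7). So eventually $\hat M_n\in\Theta_{j_0}$. Every subsequence therefore has a further subsequence, with constant number of parts and constant structure, which converges to some $M'\in\Theta_{j_0}$ with these same data. By (7) and continuity, $Z'=Z$. By Theorem 1(a), $M'$ is a renaming of $M$. Both assertions follow. ∎

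## 5 Conclusions

For models with invertible interaction matrices, the decomposition into parts can in principle be learned from silhouettes alone, together with the interaction structure, unless that structure is collinear, square or triangular. On the two planar lattices the remaining ambiguity is exactly a quantum renaming. Rich neighbourhoods were introduced in [11] for their expressive power, and we have shown that they also guarantee identifiability.

Several questions remain open. The thin shapes in our proofs are rare, so Theorem 4 does not give a practical algorithm. We have not classified regular models for which $A^*$ is planar but $A$ is not. We also do not know whether a model which is not regular can reproduce the silhouettes of a model from Theorem 1 with fewer parts by using a longer range. Finally, the single background label is essential for Lemma 1, and several background labels would require a different starting point.

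## A Pieces and layouts

*Proof of Lemma 2.* If $d$ is a corner, then $jd\notin P$ for $|j|\ge2$. So on a single line $t+\mathbb Zd$ only neighbours are close. This settles the end. For the other pieces we check that all remaining differences lie outside $P$, which also shows that the points are distinct.

*Bend.* The corners $d,d'$ lie on a common side of $P$. So some linear form with maximum $1$ on $P$ equals $1$ on both. On the difference $jd+j'd'$ of two ray points, $j,j'\geq1$, it is at least $2$.

*Fork.* Let $j,j'\ge1$. If $a+b\notin P$, the differences to be checked are $\pm ja-j'b$. By (5) they lie outside $P$ unless $j=j'=1$, and neither $a-b$ nor $-a-b$ lies in $P$.

If $a+b\in P$, then it is a corner by (5). The differences $ja-j'b$ lie outside $P$ as before. The differences $ja+j'(a+b)$ and $jb+j'(a+b)$ have a coordinate of at least $2$ in the basis $a,b$.

*Link.* Scale $\nu$ so that $\nu(d)=1$. The differences are $c+(j+j')d$ with $j,j'\ge0$ and $j+j'\ge1$. On these, $\nu$ exceeds $1$.

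*Crossing.* The piece and its rays form the lines $\mathbb Za$ and $z+\mathbb Zb$, which are disjoint since $0<\alpha<1$. By (5), the points $ia$ and $z+jb$ can be close only if $|i-\alpha|\le1$ and $|\beta+j|\le1$. This forces $i\in\{0,1\}$ and $j\in\{-1,0,1\}$, so both points lie in $C$. ∎

*Proof of Lemma 3.* Subdivide any loops by bends. Draw the network with nodes at rational points. The cyclic orders agree with those of the port directions, so we can arrange that every edge starts and ends with a short straight stub in the direction of its port. We choose the tips of the stubs rational.

The rest of an edge is a compact arc. Give these arcs small, pairwise disjoint, connected open neighbourhoods which avoid the nodes and the stubs of all other edges. Inside its neighbourhood, replace each arc by a polygonal path with rational vertices and segments parallel to $a$ or $b$. Erase loops, so that every edge becomes a simple polygonal path.

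Suppose that a path turns from the corner direction $d$ to a non-adjacent corner direction $d'$. The path is simple, so $d'\ne-d$. The corners strictly between $d$ and $d'$ have a sum $\gamma d+\gamma'd'$ with positive rational $\gamma,\gamma'$. For small rational $\delta>0$, shorten the two segments by $\delta\gamma d$ and $\delta\gamma'd'$. Fill the gap by the convex chain which takes one step $\delta d''$ for each intermediate corner $d''$, in order.

Now every turn is between adjacent corners, and we insert a bend at each turn. Multiplying by a common denominator gives a layout.

For the second assertion, note that every listed point of $S_N$ lies within a bounded distance of the $N$-fold dilation of its node or edge. Disjoint nodes and edges have positive distance in the layout. So, for large $N$, two listed points can be equal or close only if their nodes or edges have a node $v$ in common. Both points then belong to the piece $v$ together with its rays, translated by $Ng(v)$. The claim follows from the definition of a piece. ∎
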